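# Finite-Alphabet Attainability of the Privacy-Preserving Cramér-Rao Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast the privacy-preserving Cramér-Rao lower bound (CRLB) can be approached by mechanisms that output one of $N$ symbols. The measurement noise is Gaussian, the Fisher information privacy constraint holds pointwise, and one mechanism must serve every value of the $n$-dimensional parameter. Quantizing the output of the optimal Gaussian mechanism causes a relative loss of order at least $N^{-2/n}$. The smallest possible loss is shown to be $\exp(-\Theta(N^{1/n}))$, and the constant in the exponent is bounded on both sides by sphere-packing constants. The two bounds coincide for $n=1,8,24$ whenever the measurement matrix is square or the privacy level is proportional to the inverse noise covariance. For a scalar measurement with noise variance $\sigma^2$ and privacy level $s$, the smallest loss is $\exp\big(-\pi N/\sqrt{2(1+s\sigma^2)}+o(N)\big)$.

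**Key words:** System identification, privacy preservation, Cramér-Rao lower bound, quantization, sphere packing

## 1 Introduction

### 1.1 Background and Motivations

A sensor that reports a sensitive measurement must limit what it reveals, and it must fit the report into finitely many bits. The first requirement has a sharp theory. For the system $y=H\theta+w$ under the privacy constraint $\mathcal I_z(y)\le S$, Ke, Wang and Zhang (2025) establish the privacy-preserving CRLB. When $w$ is Gaussian, a single Gaussian mechanism attains this bound for all $\theta$ at once, but its output is a real vector. Their framework also admits quantizer-based mechanisms, and those tested in their experiments do not attain the bound.

This raises a natural question. *How many output symbols does a mechanism need in order to come within a prescribed loss of the privacy-preserving CRLB, for every $\theta$?*

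Quantization theory suggests a loss that decays polynomially in the number of symbols. However, a private mechanism has to randomize anyway, and its randomness can absorb almost all of the quantization error. This paper shows that the true decay is much faster and is governed by two sphere-packing problems.

### 1.2 Related Literature

Fisher information serves as a privacy metric in Farokhi and Sandberg (2019), who optimize additive noises, and in Ke et al. (2025), who allow general mechanisms. Neither optimization restricts the output alphabet.

Discrete mechanisms are well developed for differential privacy. Examples include the discrete Gaussian mechanism (Canonne et al., 2020), its use with modular arithmetic (Kairouz et al., 2021), and the dithered Gaussian mechanism (Kalinin and Pagh, 2026). Closest in form is the mechanism of Guo et al. (2023), which interpolates the natural parameter of a finite exponential family and bounds its Fisher information numerically. These works do not identify the best accuracy for a given alphabet under a Fisher information constraint.

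Exponential convergence in the alphabet size is known for the approximation of one fixed Gaussian law by finite Gaussian mixtures (Wu and Verdú, 2010; Ma et al., 2024). The present problem differs in two ways. The privacy constraint must hold at every $y$, and the same $N$ symbols must serve an unbounded family of laws. Symbols therefore have to be reused, which brings in sphere packing.

Several tools below are borrowed. The construction uses lattice Gaussian smoothing (Micciancio and Regev, 2007), the parametrization of Minty (1962), binning (Zamir et al., 2002), and a colouring argument in the spirit of McDiarmid and Reed (1999). The converse uses the interpolation of Stein's method (Barbour, 1990). It also uses the auxiliary functions of Cohn and Elkies (2003), with the roles of a function and its Fourier transform exchanged as in the design bounds of Delsarte et al. (1977).

### 1.3 Main Contributions

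Let $D_N$ be the smallest worst-case relative loss of a mechanism with $N$ symbols. To the best of our knowledge, its decay has not been studied before.

i) A lattice mechanism is constructed that satisfies the privacy constraint exactly. Its loss is of second order in the discretization error.

ii) A converse is proved for all mechanisms with $N$ symbols, even for the loss averaged over $\theta$. Together with i), it gives $\ln(1/D_N)=\Theta(N^{1/n})$ for every identifiable Gaussian system. A loss $\epsilon$ thus requires $n\log_2\ln(1/\epsilon)+O(1)$ bits, whereas quantizing the Gaussian mechanism requires at least $\frac n2\log_2(1/\epsilon)$ bits.

iii) For $n=1,8,24$, the limit of $N^{-1/n}\ln(1/D_N)$ is found exactly under an alignment condition. The condition covers square $H$, and also arbitrary $H$ with white noise and equal privacy levels. In the remaining cases, explicit upper and lower constants are given, which are not shown to coincide.

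iv) The same constants govern identification from repeated measurements without feedback, with biased estimators allowed.

Section 2 sets up the problem and Section 3 contains the results. Section 4 evaluates them in examples, and Section 5 lists what remains open.

*Notation.* $\|\cdot\|$ is the Euclidean or Frobenius norm, $B(x,r)$ is a closed ball, and $|Q|$ is the volume of $Q$. The density of $\mathcal N(0,\Sigma)$ is $\phi_\Sigma$. The Fourier transform is $\hat f(\xi)=\int f(x)e^{-2\pi i\xi^\top x}dx$. $Dg$ is a Jacobian matrix, and $\|g\|_{C^2}$ is the largest supremum norm of the derivatives of $g$ of orders $0,1,2$. Constants $C$ may depend on the system and on fixed auxiliary parameters, but never on $N$, $\theta$ or the mechanism.

## 2 Problem Formulation

### 2.1 System Model and Finite-Alphabet Mechanisms

Consider
$$y=H\theta+w,\qquad w\sim\mathcal N(0,\Sigma_w),\tag{1}$$
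where $y\in\mathbb R^m$ is sensitive, $\theta\in\mathbb R^n$ is unknown, and $\Sigma_w>0$. The privacy level is a matrix $S\ge0$. Throughout, $H^\top SH$ is invertible, which is the identifiability criterion of Ke et al. (2025).

**Definition 1 ($N$-ary Mechanism).** The set $\mathcal C_N$ consists of the mechanisms with output $z\in\{1,\dots,N\}$ whose probabilities $p_z(y)$ are locally Lipschitz and satisfy, for almost every $y$,
$$\mathcal I_z(y)=\sum_{z:\,p_z(y)>0}\frac{\nabla p_z(y)\nabla p_z(y)^\top}{p_z(y)}\le S .$$

The constraint makes each $\nabla p_z$ bounded, and $\nabla p_z=0$ almost everywhere on $\{p_z=0\}$. Unused symbols are discarded. Then $P_z(\theta)=\mathbb E_\theta\,p_z(y)$ is smooth and positive, and $\mathcal I_z(\theta)=\sum_z\nabla P_z\nabla P_z^\top/P_z$.

**Proposition 1 (Ke et al., 2025, Theorem 2 and Section 3.4).** Under the privacy constraint, $\mathcal I_z(\theta)\le\Sigma_{\rm PPCR}^{-1}$, where
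$$\Sigma_{\rm PPCR}=\big(H^\top S(I+\Sigma_wS)^{-1}H\big)^{-1}.$$
The Gaussian mechanism $z=Sy+d$, $d\sim\mathcal N(0,S)$, attains the bound with the estimate $W^\top z$, where $W=(I+\Sigma_wS)^{-1}H\Sigma_{\rm PPCR}$.

Let $\Sigma_{\rm CR}=(H^\top\Sigma_w^{-1}H)^{-1}$ be the classical CRLB, and put
$$\Sigma_d=W^\top SW,\qquad G=\Sigma_{\rm PPCR}-\Sigma_{\rm CR}.$$
Thus $\Sigma_d$ is the covariance of the privacy noise in the optimal estimate, and $G$ is the total cost of privacy. By the definition of $W$,
$$H^\top SW=I,\qquad W+\Sigma_wSW=H\Sigma_{\rm PPCR}.\tag{2}$$
Multiplying the second identity by $W^\top S$ and by $\Sigma_{\rm CR}H^\top\Sigma_w^{-1}$ gives
$$\Sigma_d+W^\top S\Sigma_wSW=\Sigma_{\rm PPCR},\qquad \Sigma_{\rm CR}H^\top\Sigma_w^{-1}W=G.\tag{3}$$
By (2), $S^{1/2}W$ has full column rank and $W^\top Sy$ is unbiased for $\theta$. The Gauss-Markov theorem and (3) then give $0<\Sigma_d\le G$.

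**Definition 2 (Loss).** The loss of a mechanism and the smallest worst-case loss are
$$\mathcal L(\theta)=\operatorname{trace}\big(I-\Sigma_{\rm PPCR}\,\mathcal I_z(\theta)\big),\qquad D_N=\inf_{\mathcal C_N}\ \sup_{\theta\in\mathbb R^n}\mathcal L(\theta).$$

If $\mathcal L(\theta)<1$, then $\Sigma_{\rm PPCR}\le\mathcal I_z(\theta)^{-1}\le\Sigma_{\rm PPCR}/(1-\mathcal L(\theta))$.

**Remark 1.** Suppose $z$ is obtained by quantizing the output of the Gaussian mechanism to $N$ symbols, possibly at random. The standardized score $\zeta$ of that mechanism has law $\mathcal N(0,I_n)$, and $\mathcal L(\theta)=\mathbb E\|\zeta-\mathbb E[\zeta|z]\|^2$. The Gaussian distortion-rate bound gives $\mathcal L(\theta)\ge nN^{-2/n}$ at every $\theta$.

### 2.2 Sphere-Packing Constants

**Definition 3.**

- $\lambda_n^{\rm lat}$ is the largest minimum distance of a lattice of covolume one in $\mathbb R^n$.
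- $\lambda_n^{\rm pack}$ is its analogue for arbitrary packings. That is, the largest $1$-separated subset of a ball $Q$ has $((\lambda_n^{\rm pack})^n+o(1))|Q|$ points as $|Q|\to\infty$.
- $\lambda_n^{\rm LP}$ is the infimum of the $r>0$ for which some real even Schwartz function $f$ satisfies
$$f(0)=\hat f(0)=1,\qquad \hat f\ge0,\qquad f(x)\le0\ \text{ for }\|x\|\ge r.\tag{4}$$

**Proposition 2 (Cohn and Elkies, 2003; Viazovska, 2017; Cohn et al., 2017).** For every $n$, $\lambda_n^{\rm lat}\le\lambda_n^{\rm pack}\le\lambda_n^{\rm LP}<\infty$. For $n=1,8,24$, the three constants have the common values $\lambda_1=1$, $\lambda_8=\sqrt2$ and $\lambda_{24}=2$.

For $n=1$, Schwartz functions with $r\to1$ are obtained by rescaling the autocorrelations of smooth approximations to the indicator of an interval.

### 2.3 Problem Statement

The goals are the following.

i) **Attainability:** design mechanisms in $\mathcal C_N$ whose loss is small for all $\theta$.

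ii) **Converse:** bound the loss of every mechanism in $\mathcal C_N$ from below.

iii) **Identification:** translate both bounds into estimation errors.

The answers involve the two constants
$$\underline c=\frac{\pi}{\sqrt2}\lambda_n^{\rm pack}\lambda_n^{\rm lat}\left(\frac{\det\Sigma_d}{\det\Sigma_{\rm PPCR}}\right)^{\frac1{2n}},\qquad
\bar c=\frac{\pi}{\sqrt2}\lambda_n^{\rm pack}\lambda_n^{\rm LP}\left(\frac{\det G}{\det\Sigma_{\rm PPCR}}\right)^{\frac1{2n}}.$$

## 3 Main Results

### 3.1 Attainability by a Lattice Mechanism

The mechanism draws a point of a fine lattice and transmits only a label of that point. Labels are reused at distant points.

> **Algorithm 1: Lattice Mechanism**
>
> **Input:** the measurement $y$, and a lattice $\mathbb L\subset\mathbb R^n$ whose points carry labels in $\{1,\dots,N\}$.
>
> 1. Compute $x=\Sigma_d^{-1/2}W^\top Sy$.
> 2. With $A(\eta)=\ln\sum_{v\in\mathbb L}\exp(v^\top\eta-\|v\|^2/2)$, solve $\eta+\nabla A(\eta)=2x$.
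> 3. Draw $v\in\mathbb L$ with probability $\exp(v^\top\eta-\|v\|^2/2-A(\eta))$.
>
> **Output:** the label $z$ of $v$.

**Lemma 1.** For every lattice and every labelling, Algorithm 1 belongs to $\mathcal C_N$.

**Proof.** The solution $\eta$ is the unique minimizer of the strongly convex function $\|\eta\|^2/2+A(\eta)-2x^\top\eta$. Let $V=\nabla^2A(\eta)=\operatorname{Cov}(v|x)$. By the implicit function theorem, $\eta(x)$ is smooth and $D\eta=2(I+V)^{-1}$. Hence
$$\mathcal I_v(x)=4V(I+V)^{-2}\le I .$$
Replacing $v$ by its label cannot increase Fisher information. Therefore $\mathcal I_z(y)\le SW\Sigma_d^{-1}W^\top S\le S$, because $S^{1/2}W\Sigma_d^{-1}W^\top S^{1/2}$ is an orthogonal projection. ∎

**Theorem 1.** For every $c<\underline c$ and all large $N$, there are a lattice and a labelling for which Algorithm 1 satisfies $\sup_\theta\mathcal L(\theta)\le e^{-cN^{1/n}}$.

**Proof.** By (2) and (3), $x\sim\mathcal N(t,\Sigma)$ with $t=\Sigma_d^{-1/2}\theta$, $\Sigma>0$, and
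$$\Lambda:=I+\Sigma=\Sigma_d^{-1/2}\Sigma_{\rm PPCR}\Sigma_d^{-1/2}.$$
Write $|v|_*^2=v^\top\Lambda^{-1}v$, and let $\kappa$ be large. Choose $\mathbb L$ so that its dual $\mathbb L^*$ is a fixed densest lattice, scaled to minimum distance $\sqrt\kappa/(2\pi)$. Require distinct points with the same label to be at $|\cdot|_*$-distance at least $2\sqrt{2\kappa}$.

*Step 1: number of labels.* Use the coordinates $\Lambda^{-1/2}v/(2\sqrt{2\kappa})$, in which the required separation is $1$. In these coordinates, $\mathbb L$ has
$$\nu=\sqrt{\det\Lambda}\,\Big(\frac{\sqrt2\,\kappa}{\pi\lambda_n^{\rm lat}}\Big)^n$$
points per unit volume.

Fix $\delta\in(0,1)$. Packings with a cubic period come arbitrarily close to the optimal density. Dilate one slightly, and divide each period into $j^n$ small cubic cells of volume $\omega$. This gives a periodic family of cells at mutual distance at least $1$, with $k$ cells per period and
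$$k/(j^n\omega)\ge(1-\delta)(\lambda_n^{\rm pack})^n .$$

Each cell contains at most $\nu'=(1+o(1))\nu\omega$ lattice points as $\kappa\to\infty$. The $j^n$ grid translates of the family cover each cell exactly $k$ times. Give each translate its own $\lceil\nu'/k\rceil$ labels. In each cell, assign the available labels injectively to the lattice points. The separation requirement then holds, and the number of labels is
$$j^n\lceil\nu'/k\rceil\le\frac{1+o(1)}{1-\delta}\Big(\frac{\kappa}{\underline c}\Big)^n.\tag{5}$$

*Step 2: discretization.* By Poisson summation, $A(\eta)=\|\eta\|^2/2+\ln q(\eta)+\text{const}$, where
$$q(\eta)=\sum_{\xi\in\mathbb L^*}e^{-2\pi^2\|\xi\|^2}e^{2\pi i\xi^\top\eta},\qquad \|q-1\|_{C^2}\le C\kappa e^{-\kappa/2}.$$
Put $h(x)=x-\eta=\frac12\nabla\ln q(\eta)$. Then
$$\mathbb E[v|x]=x+h,\qquad Dh=(V-I)(I+V)^{-1},\qquad \|h\|+\|V-I\|\le C\kappa e^{-\kappa/2}.\tag{6}$$

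Let $\psi=\Sigma^{-1}(x-t)$, so that the score of $z$ with respect to $t$ is $\mathbb E[\psi|z]$. For any function $U$ of $(z,t)$, expanding $\mathbb E|\Lambda\mathbb E[\psi|z]-U|_*^2\ge0$ gives
$$\mathcal L(\theta)\le\mathcal E(U):=n+\mathbb E|U|_*^2-2\,\mathbb E\,\psi^\top U.\tag{7}$$
We first evaluate $\mathcal E$ at $U_0=v-t$, although $U_0$ is not a function of $(z,t)$. Gaussian integration by parts yields
$$\mathbb E\,\psi^\top U_0=n+\operatorname{trace}\mathbb E\,Dh,\qquad
\mathbb E|U_0|_*^2=\operatorname{trace}\big(\Lambda^{-1}\mathbb E[V+\Sigma+2\Sigma\,Dh]\big)+\mathbb E|h|_*^2 .$$
Now $\Lambda^{-1}\Sigma=I-\Lambda^{-1}$ and $V-I-2Dh=(V-I)^2(I+V)^{-1}$. All first-order terms therefore cancel, and (6) gives
$$\mathcal E(U_0)=\mathbb E\operatorname{trace}\big(\Lambda^{-1}(V-I)^2(I+V)^{-1}\big)+\mathbb E|h|_*^2\le C\kappa^2e^{-\kappa}.\tag{8}$$

*Step 3: reuse of labels.* Let $t+U$ be a point with label $z$ that is $|\cdot|_*$-closest to $t$. Then $|U|_*\le|U_0|_*$, and $U=U_0$ outside the event $\mathcal B=\{|U_0|_*^2\ge2\kappa\}$. Hence
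$$\mathcal E(U)-\mathcal E(U_0)\le C\,\mathbb E\big[\|\psi\|\,|U_0|_*\,\mathbb I_{\mathcal B}\big].\tag{9}$$
For every $\zeta\in\mathbb R^n$,
$$\mathbb E\big[e^{\zeta^\top(v-\eta)}\,\big|\,x\big]=e^{\|\zeta\|^2/2}\,\frac{q(\eta+\zeta)}{q(\eta)}\le2e^{\|\zeta\|^2/2}.$$
So $U_1=U_0+h=(v-\eta)+(x-t)$ satisfies $\mathbb Ee^{\zeta^\top U_1}\le2e^{\zeta^\top\Lambda\zeta/2}$. Averaging over $\zeta\sim\mathcal N(0,\gamma\Lambda^{-1})$ with $0<\gamma<1$ gives
$$\mathbb E\,e^{\gamma|U_1|_*^2/2}\le2(1-\gamma)^{-n/2}.$$

On $\mathcal B$ we have $|U_1|_*^2\ge2\kappa-1$ by (6). The choice $\gamma=1-1/\kappa$ therefore gives $\mathbb P(\mathcal B)\le C\kappa^{n/2}e^{-\kappa}$. The choice $\gamma=1/2$ shows that $\|\psi\||U_0|_*$ has uniformly exponential tails. Truncating this variable at a large multiple of $\kappa$ bounds (9) by $C\kappa^{n/2+1}e^{-\kappa}$. With (7) and (8),
$$\sup_\theta\mathcal L(\theta)\le C\kappa^{n+1}e^{-\kappa}.\tag{10}$$

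Finally, take $\kappa=c'N^{1/n}$ with $\max\{c,0\}<c'<\underline c$. For small $\delta$ and large $N$, the count (5) is at most $N$, and (10) proves the theorem. ∎

**Remark 2.** The ordinary discrete Gaussian mechanism corresponds to $\eta=x$. Its Fisher information $V$ oscillates around $I$ and so violates the privacy constraint. Shrinking the input repairs this at a cost of first order in $V-I$. The implicit equation in Algorithm 1 repairs it at a cost of second order, as (8) shows.

### 3.2 Converse for General Mechanisms

In this subsection, $\theta$ is replaced by $\Sigma_{\rm PPCR}^{-1/2}\theta$, so that $\Sigma_{\rm PPCR}=I$. This changes neither the loss nor $\bar c$. For a mechanism in $\mathcal C_N$, define
$$b=W^\top\big(Sy+\nabla\ln p_z(y)\big),\qquad a_z(\theta)=\theta+\nabla\ln P_z(\theta),\qquad R(\theta)=\mathbb E_\theta\|b-a_z(\theta)\|^2 .$$
The score of $y$ is $\psi=H^\top\Sigma_w^{-1}w\sim\mathcal N(0,\Sigma_{\rm CR}^{-1})$. Since $a_z(\theta)-\theta=\mathbb E_\theta[\psi|z]$, every moment of $a_z(\theta)-\theta$ is bounded uniformly in $\theta$ and in the mechanism.

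The converse rests on two conflicting properties of $a_z(\theta)$ when the loss is small. Its values cluster around $N$ sphere packings, one for each symbol. Yet its distribution under a flat prior is nearly flat on a wide band of frequencies.

**Lemma 2.** We have $a_z(\theta)=\mathbb E_\theta[b|z]$ and
$$\mathcal L(\theta)=R(\theta)+\operatorname{trace}\big(W^\top(S-\mathbb E_\theta\mathcal I_z(y))W\big)\ge R(\theta).\tag{11}$$
Moreover,
$$\mathbb E_\theta\|Da_z(\theta)\|\le C\sqrt{R(\theta)},\qquad
\|Da_z(\theta)\|\le C\Bigg(\frac{R(\theta)}{P_z(\theta)}+\sqrt{\frac{R(\theta)}{P_z(\theta)}}\Bigg).\tag{12}$$

**Proof.** Gaussian integration by parts gives $\mathbb E_\theta[\nabla\ln p_z(y)|z]=\mathbb E_\theta[\Sigma_w^{-1}w|z]$. By (2),
$$b-\theta=W^\top(Sw+\nabla\ln p_z(y)),\qquad W^\top(S+\Sigma_w^{-1})=H^\top\Sigma_w^{-1}.$$
Hence $\mathbb E_\theta[b|z]=\theta+\mathbb E_\theta[\psi|z]=a_z(\theta)$. Since $\mathbb E[\nabla\ln p_z(y)|y]=0$, identity (3) gives
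$$\operatorname{Cov}_\theta(b)=I-W^\top(S-\mathbb E_\theta\mathcal I_z(y))W.$$
Also $\operatorname{Cov}_\theta(a_z(\theta))=\mathcal I_z(\theta)$. The law of total variance proves (11).

The function $b$ of $(y,z)$ does not involve $\theta$. Differentiating under the integral therefore gives
$$Da_z=\operatorname{Cov}_\theta(b,\psi|z),\qquad \operatorname{Cov}_\theta(\psi|z)=\Sigma_{\rm CR}^{-1}+\nabla^2\ln P_z=\Sigma_{\rm CR}^{-1}+Da_z-I.$$
Let $v_z=\operatorname{trace}\operatorname{Cov}_\theta(b|z)$, so that $\sum_zP_zv_z=R$. The Cauchy-Schwarz inequality gives
$$\|Da_z\|^2\le v_z\operatorname{trace}\operatorname{Cov}_\theta(\psi|z).$$
Taking square roots and averaging over $z$ proves the first bound in (12). The right side is also at most $Cv_z(1+\|Da_z\|)$, and $v_z\le R/P_z$, which proves the second. ∎

**Remark 3.** Identity (11) is the argument of Ke et al. (2025), specialized to Gaussian noise and with its remainder kept. It also verifies Proposition 1 under the regularity of Definition 1.

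**Lemma 3.** Let $\rho$ be a compactly supported density with a smooth square root. Suppose $\int\|\nabla\rho\|^2/\rho\le\varepsilon$ and $\int R\rho\le2\varepsilon$. Let $\mu$ be the law of $a_z(\theta)$ when $\theta\sim\rho$. Then, for every bounded smooth $g$ with bounded derivatives,
$$\Big|\int g*\phi_G\,d(\mu-\rho)\Big|\le C\sqrt\varepsilon\,\|g\|_{C^2}.$$

See Appendix A for the proof.

**Theorem 2.** For every $c>\bar c$ and all large $N$, there is an ellipsoid $Q=\{\theta:\theta^\top\Sigma_{\rm PPCR}^{-1}\theta\le T^2\}$ such that every mechanism in $\mathcal C_N$ satisfies
$$\frac1{|Q|}\int_Q\mathcal L(\theta)\,d\theta>e^{-cN^{1/n}}.$$

**Proof.** Choose $r$ and $f$ as in (4), and $\delta\in(0,1)$, such that
$$c>\frac{(1+\delta)^{2/n}}{1-\delta}\cdot\frac\pi{\sqrt2}\,\lambda_n^{\rm pack}\,r\,(\det G)^{\frac1{2n}}.\tag{13}$$
Put
$$\kappa=cN^{1/n},\qquad\varepsilon=e^{-\kappa},\qquad\ell=\sqrt{2(1-\delta)\kappa},\qquad\beta=\frac{\sqrt{(1-\delta)\kappa}}{2\pi}.$$
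All $o(1)$ terms refer to $N\to\infty$ and are uniform over mechanisms.

Fix a density with a smooth square root and compact support in the open unit ball. Choose it close enough to uniform that its dilation $\rho$ to $Q=B(0,T)$ satisfies $\rho\le(1+\delta)/|Q|$. Take $T$ so large that:

- $\int\|\nabla\rho\|^2/\rho\le\varepsilon$;
- $\operatorname{supp}\rho+B(0,2\ell)\subset Q$;
- every $(2\ell-4n)$-separated subset of $Q$ has at most $(1+\delta)|Q|\big(\lambda_n^{\rm pack}/(2\ell-4n)\big)^n$ points.

Suppose some mechanism violates the conclusion. By (11), $\int_QR\le\varepsilon|Q|$, so Lemma 3 applies. Let $\theta\sim\rho$, and let $\mu$ be as in that lemma.

*Step 1: $a_z$ is nearly constant on large balls.* Define
$$\bar R(\theta)=\int_{B(0,2\ell)}\int_0^1R(\theta+\tau v)\,d\tau\,dv .$$
Then $\mathbb E\bar R(\theta)\le C\ell^n\varepsilon$. Call $(\theta,z)$ *good* if $\theta\in\operatorname{supp}\rho$ and
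$$\|a_z(\theta)-\theta\|\le\ell,\qquad P_z(\theta)\ge\frac1{\kappa N},\qquad\bar R(\theta)\le\ell^{n+1}\varepsilon .$$
These conditions fail with probabilities at most $C/\ell^2$, $1/\kappa$ and $C/\ell$. So $(\theta,z)$ is good with probability $1-o(1)$.

Fix a good pair and let $\alpha=a_z(\theta)$. We claim that
$$\|a_z(\theta')-\alpha\|\le\ell^{-2}\quad\text{for all }\theta'\in B(\alpha,\ell)\text{ outside a set of volume at most }1.\tag{14}$$
The segment $\theta_\tau=\theta+\tau(\theta'-\theta)$ lies in $B(\alpha,\ell)$ and has length at most $2\ell$. By Markov's inequality, $\int_0^1R(\theta_\tau)d\tau\le\ell^{n+1}\varepsilon$ for all $\theta'\in B(\alpha,\ell)$ outside a set of volume at most $1$. For such $\theta'$, let $[0,\tau^*]\subset[0,1]$ be the largest initial interval on which $\|a_z(\theta_\tau)-\alpha\|\le\ell^{-2}$.

The gradient of $\ln P_z(\cdot)+\|\cdot-\alpha\|^2/2$ is $a_z-\alpha$. Hence, for $\tau\le\tau^*$ and large $N$,
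$$P_z(\theta_\tau)\ge P_z(\theta)\,e^{-\ell^2/2-2/\ell}\ge\frac{\varepsilon^{1-\delta}}{2\kappa N}.$$
It follows that
$$X:=\int_0^{\tau^*}\frac{R(\theta_\tau)}{P_z(\theta_\tau)}\,d\tau\le2\kappa N\ell^{n+1}e^{-\delta\kappa}.$$
This is exponentially small in $\kappa$, since $N=(\kappa/c)^n$. By (12),
$$\|a_z(\theta_{\tau^*})-\alpha\|\le C\ell\,(X+\sqrt X)<\ell^{-2}.$$
Continuity forces $\tau^*=1$, which proves (14).

*Step 2: each symbol gives a packing.* Let $\alpha,\alpha'$ come from good pairs with the same symbol $z$, and suppose $\|\alpha-\alpha'\|<2\ell-4n$. Then $B(\alpha,\ell)\cap B(\alpha',\ell)$ contains a ball of radius $2n$, whose volume exceeds $2$. So (14) holds for both pairs at a common $\theta'$, and $\|\alpha-\alpha'\|\le2\ell^{-2}$.

For each $z$, select a maximal $(2\ell-4n)$-separated set of good values $a_z(\theta)$. These values lie in $Q$, so the total number $M$ of selected points satisfies
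$$M\le(1+\delta+o(1))\,N\,|Q|\,\big(\lambda_n^{\rm pack}/(2\ell)\big)^n.\tag{15}$$
Every good value is within $2\ell^{-2}$ of a selected point. Thus $\mu$ puts mass $1-o(1)$ on the union of $M$ disjoint sets, each of diameter at most $4\ell^{-2}$.

Define $F$ by $\hat F(\xi)=f(rG^{1/2}\xi/\beta)$. Then
$$F(x)=F(0)\,\hat f(\beta G^{-1/2}x/r)\ge0,\qquad F(0)=(\beta/r)^n(\det G)^{-1/2},\qquad|\hat F|\le\hat F(0)=1 .$$
Since $\beta\ell^{-2}\to0$, we have $F\ge(1-o(1))F(0)$ on $B(0,4\ell^{-2})$. Applying the Cauchy-Schwarz inequality to the masses of the $M$ sets gives
$$\iint F(\alpha-\alpha')\,d\mu(\alpha)\,d\mu(\alpha')\ge(1-o(1))\frac{F(0)}M.\tag{16}$$

*Step 3: an upper bound for the same integral.* Fix a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Let $\chi(\xi)=\chi_0(\|G^{1/2}\xi\|-\beta)$. By (4), $\hat F\le\hat F\chi$. Define an even Schwartz function $k$ by
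$$\hat k(\xi)=\hat F(\xi)\,\chi(\xi)\,e^{2\pi^2\xi^\top G\xi},$$
so that $k*\phi_G$ has Fourier transform $\hat F\chi$.

On the support of $\chi$, the exponential factor is at most $e^{2\pi^2(\beta+1)^2}$. Differentiating $\hat k$, or multiplying it by a coordinate of $\xi$, costs only a factor polynomial in $\beta$. Integration by parts in the inversion formula therefore bounds $k$ and its derivatives of orders one and two by
$$e^{(1-\delta)\kappa/2+O(\sqrt\kappa)}(1+\|x\|)^{-n-1}.$$
Next, the moment bound on $a_z(\theta)-\theta$ gives, for every $x$,
$$\mu(B(x,1))\le\frac2{|Q|}\int\mathbb P_\theta\big(\|a_z(\theta)-\theta\|\ge\|x-\theta\|-1\big)\,d\theta\le\frac C{|Q|}.$$
The same bound holds for $\rho$. Consequently, $g=k*(\mu+\rho)$ satisfies
$$\sqrt\varepsilon\,\|g\|_{C^2}\le\frac{e^{-\delta\kappa/2+O(\sqrt\kappa)}}{|Q|}=\frac{o(1)}{|Q|}.$$
By Plancherel's theorem and Lemma 3,
$$\begin{aligned}
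\iint F(\alpha-\alpha')\,d\mu(\alpha)\,d\mu(\alpha')&=\int\hat F|\hat\mu|^2\le\int\hat F\chi|\hat\mu|^2\\
&=\int\hat F\chi|\hat\rho|^2+\int g*\phi_G\,d(\mu-\rho)\\
&\le\int\rho^2+\frac{o(1)}{|Q|}\le\frac{1+\delta+o(1)}{|Q|}.
\end{aligned}\tag{17}$$

*Step 4: conclusion.* Combining (15), (16) and (17) gives
$$\Big(\frac{2\ell\beta}{r\lambda_n^{\rm pack}}\Big)^n\le\big((1+\delta)^2+o(1)\big)\,N\sqrt{\det G}.$$
Since $2\ell\beta=\sqrt2\,(1-\delta)\,cN^{1/n}/\pi$, this contradicts (13) for large $N$. ∎

**Remark 4.** Theorem 2 bounds an average, so it is preserved under random choice of the mechanism. In particular, a public dither cannot beat $\bar c$, provided the privacy constraint holds for each value of the dither.

### 3.3 Exact Exponent and Number of Bits

Call the system *aligned* if $\Sigma_wS$ maps the range of $H$ into itself. This holds when $H$ is square, and when $S$ is a multiple of $\Sigma_w^{-1}$.

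**Theorem 3.** For the system (1),
$$0<\underline c\le\liminf_{N\to\infty}\frac{\ln(1/D_N)}{N^{1/n}}\le\limsup_{N\to\infty}\frac{\ln(1/D_N)}{N^{1/n}}\le\bar c<\infty.\tag{18}$$
Suppose in addition that the system is aligned and that $\lambda_n^{\rm lat}=\lambda_n^{\rm LP}=:\lambda_n$, as is the case for $n=1,8,24$. Then
$$\lim_{N\to\infty}\frac{\ln(1/D_N)}{N^{1/n}}=\frac{\pi\lambda_n^2}{\sqrt2}\,\det\big(I+H^\top SH\,\Sigma_{\rm CR}\big)^{-\frac1{2n}}.\tag{19}$$

**Proof.** Theorems 1 and 2 give (18). In the aligned case, $(I+\Sigma_wS)^{-1}$ preserves the range of $H$, so the columns of $W$ lie in that range. Then $H^\top SW=I$ forces $W=H(H^\top SH)^{-1}$. By (3) and the definition of $\Sigma_d$, we get $\Sigma_d=G=(H^\top SH)^{-1}$. By Proposition 2, $\underline c$ and $\bar c$ both equal the right side of (19). ∎

**Corollary 1.** Let $N(\epsilon)=\min\{N:D_N\le\epsilon\}$. As $\epsilon\to0$,
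$$\log_2N(\epsilon)=n\log_2\ln\frac1\epsilon+O(1).$$
Under the additional conditions of Theorem 3, the $O(1)$ term converges to
$$\frac12\log_2\det\big(I+H^\top SH\,\Sigma_{\rm CR}\big)-n\log_2\frac{\pi\lambda_n^2}{\sqrt2}.$$

**Proof.** The sequence $D_N$ is nonincreasing, and it is positive by Theorem 2. So (18) and (19) can be inverted. ∎

### 3.4 Identification from Repeated Measurements

Consider $y_k=H\theta+w_k$, $k=1,\dots,K$, with independent noises distributed as in (1). Each sensor applies its own mechanism from $\mathcal C_N$ with independent randomness. The mechanisms are chosen in advance, so there is no feedback.

**Theorem 4.**

i) For $c<\underline c$ and large $N$, there are mechanisms and estimates such that, for every $\theta\in\mathbb R^n$, $\sqrt K(\hat\theta_K-\theta)$ converges in law to a centred Gaussian with covariance at most $(1+e^{-cN^{1/n}})\Sigma_{\rm PPCR}$.

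ii) For $c>\bar c$ and large $N$, there is a bounded set $\Theta$ such that all mechanisms and all estimates satisfy
$$\liminf_{K\to\infty}\ \sup_{\theta\in\Theta}K\,\mathbb E_\theta\big[(\hat\theta_K-\theta)^\top\Sigma_{\rm PPCR}^{-1}(\hat\theta_K-\theta)\big]\ge n+e^{-cN^{1/n}}.$$

See Appendix A for the proof. The ambiguity caused by reusing labels is resolved there by a vanishing fraction of the sensors.

## 4 Examples

### 4.1 Private Mean Estimation

Let $y=\theta+w$ with $w\sim\mathcal N(0,\sigma^2)$ and $S=s$. Put
$$\kappa=\frac{\pi N}{\sqrt{2(1+s\sigma^2)}}.$$
In Algorithm 1, take $\mathbb L=(2\pi/\sqrt\kappa)\mathbb Z$ and label the $j$-th point by $j\bmod N$. The separation required in the proof of Theorem 1 then holds with equality. By (10) and Theorem 2,
$$e^{-\kappa-o(N)}\le D_N\le CN^2e^{-\kappa}.$$
So this modulo mechanism has the optimal exponent. Asymptotically, each additional bit doubles $\ln(1/D_N)$, whereas it only divides the bound of Remark 1 by four.

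### 4.2 White Noise and Equal Privacy Levels

Let $\Sigma_w=\sigma^2I$ and $S=sI$, and let $H$ have full column rank. This is the setting of the first experiment of Ke et al. (2025). The system is aligned, and neither constant depends on $H$ beyond its rank $n$.

| $n$ | $\underline c\,\sqrt{1+s\sigma^2}$ | $\bar c\,\sqrt{1+s\sigma^2}$ |
|---|---|---|
| 1 | $\pi/\sqrt2$ | $\pi/\sqrt2$ |
| 2 | $\ge2.565$ | $\le2.566$ |
| 3 | $\ge2.798$ | $\le2.848$ |
| 8 | $\sqrt2\,\pi$ | $\sqrt2\,\pi$ |
| 24 | $2\sqrt2\,\pi$ | $2\sqrt2\,\pi$ |

The rows $n=2,3$ use the bounds $(\lambda_2^{\rm LP}/2)^2\le0.28868$ and $(\lambda_3^{\rm LP}/2)^3\le0.18616$ of Cohn and Elkies (2003), together with $\lambda_3^{\rm pack}=2^{1/6}$ (Hales, 2005). For $n=8$ and $n=24$, the optimal exponent is achieved by running Algorithm 1 on the $E_8$ and Leech lattices.

## 5 Conclusion

Under Gaussian measurement noise, no finite alphabet attains the privacy-preserving CRLB for all $\theta$, but $n\log_2\ln(1/\epsilon)+O(1)$ bits are necessary and sufficient to come within a loss $\epsilon$. The constant comes from two packing problems. One, in frequency space, controls the discretization of the privacy noise. The other, in parameter space, controls the reuse of symbols.

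The exact constant was obtained for aligned systems with $n=1,8,24$. In general, two gaps remain between $\underline c$ and $\bar c$: the gap between $\lambda_n^{\rm lat}$ and $\lambda_n^{\rm LP}$, and, for unaligned systems, the gap between $\Sigma_d$ and $G$. Mechanisms that are recentred by feedback, and non-Gaussian measurement noises, are not covered by these results.

## Appendix A: Supplementary Proofs

**Proof of Lemma 3.** Recall that $\Sigma_{\rm PPCR}=I$, so $G=I-\Sigma_{\rm CR}$. Write $a=a_z(\theta)$, and let
$$u=\Sigma_{\rm CR}H^\top\Sigma_w^{-1}y=\theta+\Sigma_{\rm CR}\psi$$
be the non-private maximum-likelihood estimate. The joint density of $(\theta,y,z)$ is
$$\Pi=\rho(\theta)\,\phi_{\Sigma_w}(y-H\theta)\,p_z(y).$$

Let $e_j$ be the $j$-th unit vector, and let $\partial_j$ be the derivative in the direction $(Ge_j,We_j)$ of the $(\theta,y)$-space. Then $\partial_ja=(Da)Ge_j$, and $\partial_ju=Ge_j$ by (3). By (2),
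$$-(W-HG)^\top\Sigma_w^{-1}w=W^\top Sw-\psi+G\psi=W^\top Sy-u .$$
Therefore the vector with entries $\partial_j\ln\Pi$ is $G\nabla\ln\rho+b-u$.

For $\tau\in[0,1]$, put $g_\tau=g*\phi_{(1-\tau^2)G}$, with $g_1=g$, and $X_\tau=\tau u+(1-\tau)a$. Derivatives of $g_\tau$ below are evaluated at $X_\tau$. By the heat equation,
$$\frac d{d\tau}\mathbb E\,g_\tau(X_\tau)=\mathbb E\big[(u-a)^\top\nabla g_\tau-\tau\operatorname{trace}(G\nabla^2g_\tau)\big].$$
The density $\Pi$ is locally Lipschitz and compactly supported in $\theta$, and it has Gaussian decay in $y$ together with its gradient. So $\partial_j(\Pi\,e_j^\top\nabla g_\tau)$ integrates to zero. Summing over $j$ and $z$ gives
$$0=\mathbb E\big[(G\nabla\ln\rho+b-u)^\top\nabla g_\tau+\operatorname{trace}\big(\nabla^2g_\tau\,(\tau I+(1-\tau)Da)\,G\big)\big].$$
Adding the last two displays,
$$\frac d{d\tau}\mathbb E\,g_\tau(X_\tau)=\mathbb E\big[(G\nabla\ln\rho+b-a)^\top\nabla g_\tau+(1-\tau)\operatorname{trace}\big(\nabla^2g_\tau\,(Da)\,G\big)\big].$$
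By the hypotheses and (12), each of $\mathbb E\|\nabla\ln\rho\|$, $\mathbb E\|b-a\|$ and $\mathbb E\|Da\|$ is at most $C\sqrt\varepsilon$. Integrating over $\tau$ gives
$$\Big|\int g*\phi_G\,d\mu-\int g\,(\rho*\phi_{\Sigma_{\rm CR}})\Big|\le C\sqrt\varepsilon\,\|g\|_{C^2}.$$

Finally, $\int|\rho(\theta-v)-\rho(\theta)|\,d\theta\le\|v\|\sqrt\varepsilon$ for every $v$. So both $\rho*\phi_{\Sigma_{\rm CR}}$ and $\rho*\phi_G$ are within $C\sqrt\varepsilon$ of $\rho$ in $L^1$. Since $\int g\,(\rho*\phi_G)=\int(g*\phi_G)\,\rho$, the lemma follows. ∎

**Proof of Theorem 4.** i) Use $x$, $t$ and $\Lambda$ from the proof of Theorem 1. Each of the first $\lceil K^{3/4}\rceil$ sensors sends the sign of $x_i+d$, where $d\sim\mathcal N(0,1)$ and $i$ cycles through the coordinates. Such a mechanism has $\mathcal I_z(x)\le I$, so it satisfies the privacy constraint as in Lemma 1. The sign is positive with probability $\Phi(t_i/\sqrt{\Lambda_{ii}})$, where $\Phi$ is the standard normal distribution function. Inverting the empirical frequencies gives an estimate $\theta_0$ with $\theta_0-\theta=O_P(K^{-3/8})$.

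The other sensors use the mechanism of Theorem 1 with a positive constant $c'\in(c,\underline c)$. Let $\hat p$ be their vector of symbol frequencies. Set $\hat\theta_K=\Psi(\theta_0,\hat p)$, where
$$\Psi(\vartheta,p)=\vartheta+\mathcal I_z(\vartheta)^{-1}\sum_zp_z\nabla\ln P_z(\vartheta).$$
The map $\Psi$ is smooth. At $(\theta,P(\theta))$, it equals $\theta$ and its derivative in $\vartheta$ vanishes. Taylor expansion therefore gives
$$\hat\theta_K-\theta=\mathcal I_z(\theta)^{-1}\sum_z\big(\hat p_z-P_z(\theta)\big)\nabla\ln P_z(\theta)+O_P(K^{-3/4}).$$
By the central limit theorem, the limiting covariance is $\mathcal I_z(\theta)^{-1}\le(1-e^{-c'N^{1/n}})^{-1}\Sigma_{\rm PPCR}$. This proves i) for large $N$.

ii) Normalize $\Sigma_{\rm PPCR}=I$, and take $Q=B(0,T)$ from Theorem 2 with a constant $c'\in(\bar c,c)$. Fix a density with a smooth square root that is supported in $B(0,2)$ and positive on $B(0,1)$. Let $\rho$ be its dilation to $\Theta=B(0,2T)$. Then $\rho\ge c_0/|Q|$ on $Q$, where $c_0>0$ depends only on $n$. Since $\mathcal L\ge0$, every sensor satisfies
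$$\int\operatorname{trace}\mathcal I_{z_k}(\theta)\,\rho(\theta)\,d\theta\le n-c_0e^{-c'N^{1/n}}.$$
The multivariate van Trees inequality (Gill and Levit, 1995) states that, for any estimate,
$$\int\mathbb E_\theta\|\hat\theta_K-\theta\|^2\rho(\theta)\,d\theta\ge\frac{n^2}{\sum_{k=1}^K\int\operatorname{trace}\mathcal I_{z_k}(\theta)\,\rho(\theta)\,d\theta+\int\|\nabla\rho\|^2/\rho}.$$
So the lower limit in ii) is at least $n+c_0e^{-c'N^{1/n}}$, which exceeds $n+e^{-cN^{1/n}}$ for large $N$. ∎
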